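# On the optimal comparison of images with unknown edges and unequal noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Images have edges, and the images in a comparison are seldom of the same quality. We determine the minimax separation rate for testing the equality of a fixed number of regression surfaces on the unit square. Each surface is $\alpha$-Hölder apart from a jump, bounded away from zero, along the graph of an unknown $\gamma$-Hölder function with $\gamma\ge1$. The design is either random with known densities or a common grid. The errors are heteroscedastic, and on the grid they may be spatially dependent with finite range. If $n_1$ and $n$ are the largest and smallest effective sample sizes, the squared $\mathcal L^2$-rate is

$$n^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{2\gamma+1}{2\gamma+2}}+n_1^{-\frac{3\gamma}{4\gamma+4}}(n\log n)^{-\frac14},$$

with an additional pixel term on the grid and without the logarithm when $\gamma=1$. In contrast with smooth surfaces, improving only the reference image can therefore improve the rate. On the grid, we also show that tests based on the difference image can lose a power of $n$, and we give a rate-optimal wild bootstrap test that is valid in finite samples when the error differences are symmetric.

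**Keywords:** Images; edges; regression surfaces; equality; minimax separation rate; unequal sample sizes; heteroscedastic model; wild bootstrap

## 1. Introduction

A clinician who compares a new scan with an earlier one often wants to know whether the outline of an organ or a lesion has moved. Such a change is large in amplitude, but it is confined to a thin region whose position must be learned from the data. The scans may also differ greatly in quality, as when the reference is an average of many frames. It is natural to ask how small a change can be detected, and how much is gained from a better reference.

The comparison of smooth regression functions has a long history. Hall and Hart (1990) proposed a bootstrap test for curves. Dette and Neumeyer (2001) and Neumeyer and Dette (2003) allowed unequal designs and heteroscedastic errors. For surfaces, Bowman (2006) considered an ANOVA-type test. Wang and Ye (2010) studied the sum $T_N$ of the squared $\mathcal L^2$-distances between smoothed images, with asymptotics for smooth surfaces and proportional sample sizes. They gave one bootstrap for heteroscedastic errors and another for spatially correlated errors. The benchmark for $\alpha$-Hölder surfaces is the squared separation rate $n^{-2\alpha/(2\alpha+1)}$ (Ingster and Suslina, 2003), which is governed by the poorer image alone.

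Work on images with edges has mainly concerned estimation; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Qiu (1998) and Donoho (1999). A $\gamma$-Hölder edge can be recovered with an error in area of order $n^{-\gamma/(\gamma+1)}$. Gayraud and Tsybakov (2002) tested whether the contour of one binary image belongs to a parametric family. Closest to the present work, Reiß and Wahl (2019) tested a specified boundary in a Poisson support model with $\gamma\le1$, and obtained the $\mathcal L^1$-separation rate $n^{-(2\gamma+1)/(2\gamma+2)}$. The same exponent governs linear functionals of an edge (Korostelev and Tsybakov, 1993, Chapter 8). When images are compared, however, the edge under the null hypothesis is an unknown function, and so are the intensities on its two sides. For discrete distributions, the effect of unequal sample sizes on two-sample testing was studied by Bhattacharya and Valiant (2015).

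In this paper we find the minimax rate, up to constant factors, for the testing problem of Wang and Ye (2010) when each image has one unknown edge of non-vanishing contrast along a graph. The ratios of the sample sizes and of the noise levels are unrestricted. Section 2 describes the model, states the results and constructs the test and its bootstrap version. Section 3 evaluates the rate in examples, and Section 4 contains closing remarks. All proofs are in the Appendix.

## 2. Testing the equality of images with edges

### 2.1. Piecewise smooth model for images

Write $z=(x,y)\in S=[0,1]^2$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2(S)$. The Hölder norm $\|\cdot\|_\beta$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Fix $\alpha>0$, $\gamma\ge1$ and an integer $R\ge2$. The class $\mathcal M$ consists of the boundary fragments

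$$m(z)=f(z)+a(z)\,1\{y\le g(x)\},\tag{2.1}$$

where $\|f\|_\alpha,\|a\|_\alpha,\|g\|_\gamma\le R$, $\;1/4\le g\le3/4$, and $|a(x,g(x))|\ge1/R$ for all $x$.

For a fixed $L\ge2$ and unknown $m_i\in\mathcal M$, we observe

$$Y_{ij}=m_i(\mathbf X_{ij})+\varepsilon_{ij},\qquad i=1,\dots,L;\quad j=1,\dots,N_i.\tag{2.2}$$

Given the design, $\varepsilon_{ij}$ has mean zero and variance at most $R\sigma_i^2$. The numbers $\sigma_i\ge1$ are given and may depend on the sample sizes. The error distributions are otherwise unknown and may vary with position. We consider two designs.

**(R)** The pairs $(\mathbf X_{ij},\varepsilon_{ij})$ are independent, and $\mathbf X_{ij}$ has a known density $p_i$ with $1/R\le p_i\le R$. We set $\varpi=0$.

**(G)** Every image is observed at the centres of the same $N$ square pixels of width $\varpi=N^{-1/2}$. The error vectors $(\varepsilon_{1j},\dots,\varepsilon_{Lj})$ on any two sets of pixels more than $R\varpi$ apart are independent.

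The effective sample sizes are $n_i=N_i/\sigma_i^2$. We order them so that $n_1\ge\dots\ge n_L$, write $n=n_L$, and call the first image the reference.

### 2.2. Comparing discontinuous surfaces

We test

$$H_0:\ m_1=\dots=m_L\qquad\text{against}\qquad H_1(u):\ \sum_{i<k}\|m_i-m_k\|^2\ge u.\tag{2.3}$$

Put $\bar\alpha=\min(\alpha,1/2)$. Let $\Lambda=\log n$ if $\gamma>1$ and $\Lambda=1$ if $\gamma=1$. Define $\rho^2=r_1+r_2+r_3+r_4$, where

$$r_1=n^{-\frac{2\alpha}{2\alpha+1}},\qquad r_2=n^{-\frac{2\gamma+1}{2\gamma+2}},\qquad r_3=n_1^{-\frac{3\gamma}{4\gamma+4}}(n\Lambda)^{-\frac14},\qquad r_4=\varpi^{2\bar\alpha}.\tag{2.4}$$

The error probabilities of a test are understood as suprema over the images and error distributions allowed by the model.

**Theorem 2.1.** *Assume (R) or (G), and let $0<\eta<1/2$. There are positive constants $c,C,n_0$, depending only on $\alpha,\gamma,R,L,\eta$, such that the following hold whenever $n\ge n_0$.*

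*i. The test in Algorithm 2.2 has both error probabilities at most $\eta$ for $H_0$ against $H_1(C\rho^2)$.*

*ii. For every test of $H_0$ against $H_1(c\rho^2)$, the two error probabilities sum to at least $1-\eta$.*

The term $r_1$ comes from smooth changes of intensity, $r_2$ from a few isolated bulges of the edge, and $r_4$ from changes between the pixel centres. These three terms persist when $m_1$ is known.

The term $r_3$ is the price of an unknown edge. The reference locates its edge to within $v=n_1^{-\gamma/(\gamma+1)}$, whereas the displacement to be detected can be much smaller than $v$. The key step is to average the reference over boxes far smaller than it can resolve. Each average is mostly noise, but its mean indicates on which side of the edge the box lies. We use these averages as a weight function and integrate them against an independent copy of the difference between the images. The resulting statistic never multiplies two observations of the poorer image, so it benefits from a large $n_1$. When $\gamma>1$, boxes of about $\log n$ different sizes are equally informative, and combining them gives the logarithmic gain.

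On a common grid and with a common linear smoother, $T_N$ depends only on the pixelwise differences. The next result shows what this restriction costs.

**Theorem 2.2.** *Assume (G), $L=2$, $\gamma>1$ and independent $\mathcal N(0,\sigma_i^2)$ errors. There is $c>0$ such that, for every test that depends only on the differences $Y_{1j}-Y_{2j}$, the error probabilities for $H_0$ against $H_1(cn^{-\gamma/(\gamma+1)}/\log n)$ sum to at least $1-o(1)$ as $n\to\infty$.*

### 2.3. Construction of the test and bootstrap calibration

We first divide the data into four independent portions. Portion $k$ of image $i$ defines a random linear functional $\mathcal Y_i^k$.

Under (R), $\mathcal Y_i^k(\phi)$ is the average of $Y_{ij}\phi(\mathbf X_{ij})/p_i(\mathbf X_{ij})$ over the $k$th quarter of the sample, and $\tau_k$ denotes the identity map.

Under (G), cut $S$ into rectangular blocks with sides between $10R$ and $20R$ pixels. In each block choose four pixels that are more than $R\varpi$ from each other and from all other blocks. Let $\tau_k$ map each block $B$ to the centre of its $k$th pixel, let $Y_{iB}^k$ be the observation there, and put $\mathcal Y_i^k(\phi)=\sum_BY_{iB}^k\int_B\phi$.

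In both cases,

$$E\mathcal Y_i^k(\phi)=\langle m_i\circ\tau_k,\phi\rangle,\qquad \operatorname{Var}\mathcal Y_i^k(\phi)\le C\|\phi\|^2/n_i,\qquad |\tau_k(z)-z|\le C\varpi.\tag{2.5}$$

Sets appearing in these functionals are intersected with $S$.

Let $[u]$ be the smallest integer power of two that is at least $u$. For a large constant $A$, set

$$w=\max(r_2,r_3,A\varpi),\qquad v=\max(n_1^{-\frac\gamma{\gamma+1}},w),\qquad V=\max(n^{-\frac\gamma{\gamma+1}},w),$$

$$h=[v^{1/\gamma}],\qquad\lambda=[h^{1/4}],\qquad b=[n^{-1/(2\alpha+1)}].$$

A *column* is a dyadic interval $I\subset[0,1]$ of length $h$, with centre $x_I$. For a large constant $K$, let $\mathcal P_u$ be the set of polynomials in $(x-x_I)/h$ of degree less than $\gamma$ with coefficients in $(u/K)\mathbb Z$.

**Algorithm 2.1.** *Locating the reference edge over a column $I$.*

1. Let $\bar Y_l=\mathcal Y_1^1(1_{E_l})/(h\lambda)$ for the slabs $E_l=I\times((l-1)\lambda,l\lambda]$. Choose $\hat l\in\{5,\dots,\lambda^{-1}-4\}$ to maximize $|\bar Y_{l+2}-\bar Y_{l-2}|$.
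2. Let $\hat s_I$ be the sign of $\bar Y_{\hat l-4}-\bar Y_{\hat l+4}$. Let $\hat c_I$ be the mean of these two slab averages, truncated to $[-2R,2R]$.
3. Start from $P\equiv\hat l\lambda$. For $u=4\lambda,2\lambda,\lambda,\dots$, as long as $u\ge Kv$, replace $P$ by a maximizer of
$$\Psi(Q)=\hat s_I\Big\{\mathcal Y_1^1\big(1\{x\in I,\ y\le Q(x)\}\big)-\hat c_I\int_IQ\Big\}$$
among the $Q\in\mathcal P_u$ with $\sup_I|Q-P|\le2u$.
4. Call the final polynomial $\hat g_I$, and put $\hat g=\hat g_I$ on $I$.

Let $\bar\gamma=\min(\gamma,2)$ and $\kappa=\bar\alpha/\{9\gamma(2\alpha+1)^2\}$. Let $J\ge1$ be the number of integers $j\ge0$ such that

$$8^j\le(v/w)^{\bar\gamma-1}\quad\text{and}\quad2^j\le n^\kappa.\tag{2.6}$$

For $0\le j<J$, put $H_j=2^jw$ and $\ell_j=hH_j/(A^2v)$. For $z$ with $x\in I$, define nested boxes parallel to the estimated edge by

$$B_j(z)=\{(x',y'):\ |x'-x|\le\ell_j,\ |y'-\hat g_I(x')-y+\hat g_I(x)|\le H_j\}.$$

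**Algorithm 2.2.** *Comparing the images.* For each $i=2,\dots,L$, put $\mathcal D^k=\mathcal Y_1^k-\mathcal Y_i^k$ and carry out the following steps.

1. Let $\phi_1=\sum_E\mathcal D^3(1_E)1_E/|E|$, where $E$ runs over the dyadic squares of side $b$.
2. Define $\phi_2$ by the same formula with different cells. For each power of two $u\in[AV,1]$, cut the two layers $\{u<\pm(y-\hat g(x))\le2u\}$ along the dyadic intervals in $x$ of length $[u^{1/\gamma}/A]$. Discard cells of area zero.
3. Let $\phi_3=0$ over the first and last columns. Over every other column $I$, put
$$\phi_3(z)=\begin{cases}\displaystyle\sum_{j<J}H_j\Big\{\frac{\mathcal Y_1^2(1_{B_j(z)})}{4\ell_jH_j}-\hat c_I\Big\},&|y-\hat g(x)|\le Av,\\[2mm] Jw\,\hat s_I\operatorname{sign}(\hat g(x)-y),&Av<|y-\hat g(x)|\le17AV,\\ 0,&\text{otherwise.}\end{cases}$$
4. Compute $T_k=\mathcal D^4(\phi_k)$ for $k=1,2,3$.

Reject $H_0$ if $T_k>C_0\|\phi_k\|/\sqrt n$ for some $i$ and $k$. The constants $K$, $A$ and $C_0$ are chosen in the Appendix and depend only on $\alpha,\gamma,R,L,\eta$.

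Learning a direction from one part of the data and testing it on another is a familiar device; see, for example, Kim and Ramdas (2024). Here it also allows a simple calibration by the wild bootstrap of Wu (1986).

**Algorithm 2.3.** *Wild bootstrap on the grid.*

1. Keep the weights $\phi_k$ fixed. For independent uniform signs $\xi_B$, let $T_k^*=\sum_B\xi_B(Y_{1B}^4-Y_{iB}^4)\int_B\phi_k$.
2. Compute the conditional probabilities $P^*(T_k^*\ge T_k)$, and reject if any of these $3(L-1)$ values is at most $\eta/\{3(L-1)\}$.

**Theorem 2.3.** *Assume (G), and suppose that each $\varepsilon_{1j}-\varepsilon_{ij}$ has a symmetric distribution. Then Algorithm 2.3 has level at most $\eta$ whenever it is defined, for any common image and any tuning constants. With the constants of Theorem 2.1, its power against $H_1(C\rho^2)$ is at least $1-\eta$ for large enough $C$ and $n$.*

**Remark 2.1.** The errors in Theorem 2.3 may be both heteroscedastic and spatially correlated. No variogram is fitted, and only the bound $R$ on the range of dependence is used.

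## 3. Examples

### 3.1. Random design

The inequality $r_3\le r_2$ is equivalent to

$$n_1\ge n^{1+1/(3\gamma)}\Lambda^{-(\gamma+1)/(3\gamma)}.$$

If $\alpha\ge\gamma+1/2$, then $r_1\le r_2$. In that case the display gives, up to a constant, the exact size at which a noisy reference becomes as useful as a known one. Table 1 illustrates this. For the usual cartoon smoothness $\alpha=\gamma=2$ and images of equal quality, the rate is $n^{-3/4}(\log n)^{-1/4}$.

**Table 1.** Squared separation rates under (R) for $\gamma=2$ and $\alpha\ge5/2$. The rate for estimating the edge from the poorer image is $n^{-2/3}$.

| Reference | Order of $\rho^2$ |
|---|---|
| $n_1=n$ | $n^{-3/4}(\log n)^{-1/4}$ |
| $n_1=n^\theta$, $1<\theta<7/6$ | $n^{-(2\theta+1)/4}(\log n)^{-1/4}$ |
| $n_1\ge n^{7/6}$, or $m_1$ known | $n^{-5/6}$ |

### 3.2. Pixel grid

If the $\sigma_i$ are bounded, the pixel term dominates and $\rho^2\asymp N^{-\bar\alpha}$. The other terms matter for finely sampled images with noisy pixels. For $\alpha=\gamma=2$ and a common noise level,

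$$\rho^2\asymp n^{-3/4}(\log n)^{-1/4}+N^{-1/2}.$$

When $N\ge n^{3/2}$, the optimal exponent is therefore $3/4$. By Theorem 2.2, no test based on the difference image attains an exponent above $2/3$.

## 4. Closing remarks

We have determined how small a difference between images with unknown edges can be detected. When the edge governs the rate, comparison is polynomially easier than reconstruction. It is also polynomially harder than testing against a known template, unless the reference is substantially better than the other images.

The results concern a single edge that is a graph and has contrast bounded away from zero, and the tuning uses $\alpha$, $\gamma$ and the effective sample sizes. We have not treated vanishing contrast, adaptation, unknown design densities or a growing number of images. The constants are not optimized, and no numerical study is reported.

## Appendix. Proofs

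### A.1. Preliminaries

Constants $c,C$ depend only on $\alpha,\gamma,R,L$. Constants $c_A,C_A$ may also depend on $A$. We take $A$ large and then $n$ large. All $o(1)$ terms are uniform over the model for fixed $A$.

**Local polynomial bounds.** Let $Q$ be an interval or square of side $u\le1$. Let $\chi$ be the sum of a polynomial of degree less than $\beta$ and a function with $\|\cdot\|_\beta\le C$. Write $|\chi|_Q$ for the average of $|\chi|$ over $Q$, and put $\Theta=|\chi|_Q+u^\beta$. Taylor's formula and the equivalence of norms on polynomials of bounded degree give the following facts.

- **(P1)** $\sup_Q|\chi|\le C\Theta$. The oscillation of $\chi$ on a subcube of side $u'$ is at most $C(|\chi|_Qu'/u+u^\beta)$.
- **(P2)** If $\beta\ge1$, the Lipschitz constant of $\chi$ on $Q$ is at most $C\Theta/u$. If $\beta>1$, its first-order Taylor remainder at distance $u'\le u$ is at most $C\Theta(u'/u)^{\min(\beta,2)}$.

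These bounds also hold on the threefold dilate of $Q$, within the domain of $\chi$.

**Discretization.** Since $g$ is Lipschitz, every $m\in\mathcal M$ satisfies

$$|m\circ\tau_k-m|\le C\varpi^{\bar\alpha}+C\,1\{|y-g(x)|\le C\varpi\},\qquad\|m\circ\tau_k-m\|^2\le Cr_4.\tag{A.1}$$

**Tuning constants.** The definitions give

$$A\varpi\le w\le v\le V\le An^{-1/2},\qquad v\le h\le\lambda^4,\qquad n_1vh\ge1,$$

$$w\le A\rho^2,\qquad V/n\le w^2,\qquad Vh=o(w),\qquad n^\kappa\lambda^{\bar\alpha}=o(1).$$

For the last two, use $Vh\le2\max(1/n,w^{1+1/\gamma})$ and $\lambda\le C_An^{-1/(8\gamma)}$. We also have

$$v^3/n\le CJw^4.\tag{A.2}$$

Indeed, if $(v/w)^3\le nr_2$, then $v^3/n\le w^3r_2\le w^4$. Otherwise $v=n_1^{-\gamma/(\gamma+1)}$, so $v^3/n=\Lambda r_3^4\le\Lambda w^4$. In this case $J\ge c\Lambda$ by (2.6), because $nr_2=n^{1/(2\gamma+2)}$.

### A.2. The estimated edge

The contrast $a_1(x,g_1(x))$ has a constant sign $s$. Let $a_I$ and $c_I$ be the values of $a_1$ and $f_1+a_1/2$ at $(x_I,g_1(x_I))$, and put

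$$e_I=1+\sup_I|\hat g_I-g_1|/v.$$

**Lemma A.1.** *For $K$ large enough, there are events $\Omega_I$, determined by the first portion, with $P(\Omega_I^c)\le C\lambda$. On $\Omega_I$,*

$$\hat s_I=s,\qquad|\hat c_I-c_I|\le C\lambda^{\bar\alpha},\qquad\sup_I|\hat g_I-g_1|\le20\lambda.$$

*Moreover, $P(\Omega_I,\ e_I>t)\le C/t$ for all $t\ge1$.*

*Proof.* Let $\Omega_I$ be the event that every $\bar Y_l$ is within $\lambda^{1/2}$ of its mean. Each variance is at most $Cv/\lambda$, so $P(\Omega_I^c)\le Cv/\lambda^3\le C\lambda$. On $\Omega_I$, (A.1) shows that $\bar Y_l$ is within $C\lambda^{\bar\alpha}$ of the average of $m_1$ over $E_l$.

The oscillation of $g_1$ on $I$ is less than $\lambda$. Hence $|\bar Y_{l+2}-\bar Y_{l-2}|\ge1/R-o(1)$ when $E_l$ contains $(x_I,g_1(x_I))$. The same difference is $o(1)$ when the edge misses $E_{l-2},\dots,E_{l+2}$. The edge therefore lies in $E_{\hat l-3}\cup\dots\cup E_{\hat l+3}$. This proves the claims on $\hat s_I$ and $\hat c_I$, and shows that the starting polynomial has error at most $4\lambda$.

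Consider stage $u$ of the search, and suppose that the current error is at most $u$. Every candidate lies in the deterministic set of those $Q\in\mathcal P_u$ within $3u$ of $g_1$. This set has bounded cardinality. It contains a polynomial $Q^*$ within $Cu/K$ of $g_1$, and $Q^*$ is a candidate.

If $\sup_I|Q-g_1|>u/2$, then $\int_I|Q-g_1|\ge cuh$ by (P1), for large $K$. Within $12\lambda$ of the edge, $s(m_1-\hat c_I)$ is at least $c$ below the edge and at most $-c$ above it. Thus, when $\mathcal Y_1^1$ is replaced by its mean in $\Psi$, (A.1) gives

$$\Psi(Q^*)-\Psi(Q)\ge h\{cu-Cu/K-C\varpi-Cu\varpi^{\bar\alpha}\}\ge c'uh.$$

The remaining term is, up to sign, a centred variable with variance at most $Cuh/n_1$. So, outside an event of probability $C/(n_1uh)\le Cv/u$, the stage reduces the error to at most $u/2$.

If all stages before $u$ succeed, the final error is at most $5u$, since the remaining stages move $P$ by at most $4u$ in total. Taking $u=4\lambda$ gives the bound $20\lambda$. Summing the failure probabilities, which form a geometric series, gives the tail bound. ∎

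Call $I$ *good* if $\Omega_I$ holds and $e_I\le A$. By the lemma,

$$P(I\text{ is not good})\le C/A,\qquad E(\sqrt{e_I}\,1_{\Omega_I})\le C.\tag{A.3}$$

### A.3. The third weight

Let $\bar\phi$ be the conditional mean of $\phi_3$ given the first portion. Put $d(z)=g_1(x)-y$ and

$$\mathcal Z=\{z:\ h<x<1-h,\ w\le|d(z)|\le16AV\}.$$

**Lemma A.2.**

*a. We have $|\bar\phi|\le Cn^\kappa w$. If $|d(z)|\le w$, then $E|\bar\phi(z)|\le CJw$.*

*b. There is a random function $\zeta\ge0$, with $E\zeta(z)\le CJw/A$ for every $z$, such that*

$$s\operatorname{sign}(d)\,\bar\phi\ge cJw1_{\mathcal Z}-\zeta.$$

*c. We have $E\|\phi_3\|^2\le C_AnJ^2w^4$. For every deterministic $\mu$, $\;E\langle\mu,\phi_3-\bar\phi\rangle^2\le Cn^{2\kappa-1}w^2\|\mu\|^2$.*

*Proof.* The uniform bound follows from $Jw\le\sum_jH_j\le2\min(n^\kappa w,v)$.

Fix an interior column $I$ and a point $z$ over it in the inner strip $|y-\hat g(x)|\le Av$. Write $\tilde g=g_1-\hat g_I$ and $F(t)=\max(-1,\min(t,1))$. On $\Omega_I$, the boxes lie within $C\lambda$ of the edge. There $m_1=c_I\pm a_I/2+O(\lambda^{\bar\alpha})$, with the plus sign below the edge. Integrating vertically and using (A.1),

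$$\bar\phi(z)=\frac{a_I}2\sum_{j<J}\frac{H_j}{2\ell_j}\int_{-\ell_j}^{\ell_j}F\Big(\frac{d+\tilde g(x+u)-\tilde g(x)}{H_j}\Big)du+O(J\varpi+n^\kappa w\lambda^{\bar\alpha}).$$

The remainder is at most $CJw/A$.

Let $\theta=\tilde g'(x)$ if $\gamma>1$, and $\theta=0$ if $\gamma=1$. By (P2) and (2.6), $|\theta|\le Ce_Iv/h$ and, for $|u|\le\ell_j$,

$$|\tilde g(x+u)-\tilde g(x)-\theta u|\le Ce_Iv(\ell_j/h)^{\bar\gamma}\le Ce_Iw2^{-j}/A^2.$$

Replacing the increment of $\tilde g$ by $\theta u$ changes the $j$th summand by at most this amount, and also by at most $2H_j$. The change is therefore at most the geometric mean of the two bounds, which is $C\sqrt{e_I}\,w/A$. Hence

$$\bar\phi(z)=\frac{a_I}2\sum_{j<J}G_j(d)+O\Big(\frac{\sqrt{e_I}Jw}A\Big),\qquad G_j(d)=\frac{H_j}{2\ell_j}\int_{-\ell_j}^{\ell_j}F\Big(\frac{d+\theta u}{H_j}\Big)du.\tag{A.4}$$

For every $\theta$, the function $G_j$ is odd, nondecreasing and 1-Lipschitz. Thus the main term never has the wrong sign, even when the estimated slope is poor. In a good column, $|\theta|\ell_j\le H_j/2$, so $G_j(d)=d$ for $|d|\le H_j/2$. In particular, $|G_j(d)|\ge w/2$ there whenever $|d|\ge w$.

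Outside the inner strip, $|\bar\phi|\le Jw$. In a good column it never has the wrong sign there, and it has modulus $Jw$ on $\mathcal Z$. Part b therefore holds with

$$\zeta=CJw\{A^{-1}\sqrt{e_I}\,1_{\Omega_I}+1(I\text{ is not good})\}+Cn^\kappa w1_{\Omega_I^c},$$

by (A.3) and $n^\kappa\lambda=o(1)$. The same bounds, with $|G_j(d)|\le|d|$, complete part a.

For part c, the boxes are nested, so the conditional variance of $\phi_3(z)$ in the inner strip is at most

$$\frac C{n_1}\sum_{j\le j'<J}\frac{H_j}{\ell_{j'}}\le\frac{C_AJv}{n_1h}\le C_AJv^2.$$

That strip has area at most $2Av$, and $|\bar\phi|\le Cv$ on it. Hence $E\|\phi_3\|^2\le C_A(Jv^3+J^2w^2V)$. The first claim follows from (A.2) and $V/n\le w^2$.

Finally, the kernel $1_{B_j(z)}(z')/(4\ell_jH_j)$ has integral at most one in each variable, so its operator norm is at most one. Thus $\langle\mu,\phi_3-\bar\phi\rangle$ is the centred value of $\mathcal Y_1^2$ at a function of norm at most $\|\mu\|\sum_jH_j$. The second claim follows from (2.5). ∎

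### A.4. Proofs of Theorem 2.1(i) and Theorem 2.3

Fix an image to be compared with the reference and, to simplify notation, call it $m_2$. Put

$$\Delta=m_1-m_2,\qquad D=\|\Delta\|^2,\qquad\mu_k=\Delta\circ\tau_k.$$

**Proposition A.1.** *Let $A$ be large and $B_0>0$. There is $C^*$ such that, if $D\ge C^*\rho^2$ and $n$ is large, then with probability at least $1-C/A$,*

$$\langle\mu_4,\phi_k\rangle>B_0\|\phi_k\|/\sqrt n\quad\text{for some }k\in\{1,2,3\}.\tag{A.5}$$

*Proof. Step 1: a criterion for $\phi_1$ and $\phi_2$.* For $k=1,2$, let $\Pi_k$ be the orthogonal projection onto the span of the indicators of the cells of $\phi_k$. The numbers of cells are at most $n^2r_1^2$ and $C_AV^{-1/\gamma}\le C_An^2r_2^2$, respectively.

Condition on the first portion, and suppose that

$$\|\Pi_k\Delta\|^2\ge c_AD.\tag{A.6}$$

By (A.1), both $\|\mu_3-\Delta\|^2$ and $\|\mu_4-\Delta\|^2$ are at most $CD/C^*$. For large $C^*$, the variable $\langle\mu_4,\phi_k\rangle$ therefore has mean $\langle\Pi_k\mu_4,\Pi_k\mu_3\rangle\ge c_AD/2$. Its variance is at most $CD/n=o(D^2)$. Also $E\|\phi_k\|^2/n\le C_A(D/n+\rho^4)$. The inequalities of Chebyshev and Markov give (A.5) with conditional probability at least $1-1/A$.

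*Step 2: changes away from the edges.* Let $\delta=g_1-g_2$, $g_-=\min(g_1,g_2)$ and $g_+=\max(g_1,g_2)$. The region $\mathcal R=\{g_-<y\le g_+\}$ between the edges has area $\omega=\int|\delta|$. Put

$$U(x)=\max\Big\{\sup_{y\ge g_+(x)}|f_1-f_2|,\ \sup_{y\le g_-(x)}|f_1+a_1-f_2-a_2|\Big\}.$$

Then $|\Delta|\le U$ outside $\mathcal R$, and $U$ is $\bar\alpha$-Hölder. Both vertical intervals in the definition have length at least $1/4$. Applying (P1) on a subinterval of length $cU(x)^{1/\alpha}$ that contains the maximizer gives $\int\Delta(x,y)^2dy\ge cU(x)^{2+1/\alpha}$. By Jensen's inequality,

$$\int U^2\le CD^{2\alpha/(2\alpha+1)}.\tag{A.7}$$

Partition $S$ into dyadic squares of side $k_0b$, where $k_0$ is a power of two. On the squares above both edges or below both, use (P1). The remaining squares lie within vertical distance $Ck_0b$ of $\{g_-\le y\le g_+\}$. Consequently,

$$\|\Delta-\Pi_1\Delta\|^2\le C\{D/k_0^2+(k_0b)^{2\alpha}+\omega+k_0bD^{2\alpha/(2\alpha+1)}\}.$$

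The last term is $o(D)$, since $D\ge cb^{2\alpha}$. Choose $k_0$ large, a constant $c_1$ small, and $C^*$ large. Then (A.6) holds for $k=1$ whenever $\omega\le c_1D$. It also holds whenever $D\ge b^{\bar\alpha}$, because $\|\Delta-\Pi_1\Delta\|^2\le Cb^{2\bar\alpha}$, as in (A.1).

We may therefore assume that $\omega>c_1D$ and $D<b^{\bar\alpha}=o(1)$. Taking $C^*\ge A^2/c_1$ ensures that $\omega\ge Aw$. By (A.7) and Hölder continuity, $\sup U=o(1)$. On $\mathcal R$,

$$|\Delta(z)-\operatorname{sign}(\delta(x))\,a_1(x,g_1(x))|\le U(x)+C|d(z)|^{\bar\alpha}.$$

Thus $D\ge c\int\min(|\delta|,c)$. Since $\delta$ is Lipschitz, $\sup|\delta|=o(1)$, and hence

$$s\operatorname{sign}(\delta)\Delta\ge1/(2R)\quad\text{on }\mathcal R.\tag{A.8}$$

*Step 3: large displacements.* Suppose that $\{|\delta|>16AV\}$ carries at least half of $\int|\delta|$. Consider the maximal dyadic intervals $Q$ for which $t_Q:=\sup_Q|\delta|\ge|Q|^\gamma$, and keep those that meet this set. They are disjoint and cover the set. By maximality, $t_Q<(2|Q|)^\gamma$.

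For each such $Q$, choose a power of two $u\in(t_Q/16,t_Q/8]$. Then $u>AV$. By (P2), $\delta$ has Lipschitz constant at most $Ct_Q/|Q|$ on $Q$. So there is a dyadic interval $Q'\subset Q$ of length $[u^{1/\gamma}/A]\asymp|Q|/A$ on which $\delta$ has one sign and $|\delta|\ge t_Q/2$.

Let $E_Q$ be the cell over $Q'$ in the layer of height $u$ on the side of $g_2$. Over good columns, $|\hat g-g_1|\le u$, so that part of $E_Q$ lies in $\mathcal R$. Before intersection with $S$, the cells $E_Q$ have a deterministic total area

$$W\ge(c/A)\sum_Qt_Q|Q|\ge c\omega/A.$$

By (A.3), the expected area of their parts over columns that are not good is at most $CW/A$. Markov's inequality and (A.8) show that $\sum_Q|\int_{E_Q}\Delta|\ge cW$ with probability at least $1-C/A$. The Cauchy–Schwarz inequality then gives $\|\Pi_2\Delta\|^2\ge cW\ge c_AD$, and Step 1 applies.

*Step 4: small displacements.* In the remaining case,

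$$|\mathcal R\cap\mathcal Z|\ge\omega/2-w-32AVh.$$

The set $\mathcal R'=\tau_4^{-1}(\mathcal R)$ differs from $\mathcal R$ by area at most $C\varpi$. Hence $|\mathcal R'\cap\mathcal Z|\ge\omega/4$ and $|\mathcal R'|\le2\omega$. We split $\langle\mu_4,\bar\phi\rangle$ into three parts.

Outside $\mathcal R'$ we have $|\mu_4|\le U+C\varpi^{\bar\alpha}$. By Lemma A.2a and (A.7), this part has modulus at most

$$C_An^\kappa wVD^{\alpha/(2\alpha+1)}\le C_AwD\,n^{\kappa-1/\{2(2\alpha+1)^2\}}=o(w\omega).$$

Here we used $V\le An^{-1/2}$ and $D\ge r_1$.

On $\mathcal R'\cap\{|d|<w\}$, the contribution has expected modulus at most $CJw^2\le CJw\omega/A$, by Lemma A.2a.

On $\mathcal R'\cap\{|d|\ge w\}$, the numbers $d(z)$ and $d(\tau_4z)$ have the same sign, because $w\ge A\varpi$. Thus $c\le s\operatorname{sign}(d)\mu_4\le C$ by (A.8). By Lemma A.2b, this part is at least $cJw\omega-C\int_{\mathcal R'}\zeta$, and $E\int_{\mathcal R'}\zeta\le CJw\omega/A$.

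Markov's inequality now gives $\langle\mu_4,\bar\phi\rangle\ge cJw\omega$ with probability at least $1-C/A$. By Lemma A.2c,

$$E\langle\mu_4,\phi_3-\bar\phi\rangle^2\le Cn^{2\kappa-1}w^2D=o(w^2\omega^2),$$

since $nD\ge n^{1/(2\gamma+2)}$. The same lemma gives $\|\phi_3\|/\sqrt n\le C_AJw^2$ with probability at least $1-1/A$. As $\omega/w\ge c_1C^*/A$, (A.5) follows for large $C^*$. ∎

*Proof of Theorem 2.1(i).* Given the first three portions, $T_k$ has mean $\langle\mu_4,\phi_k\rangle$ and variance at most $C\|\phi_k\|^2/n$. Under $H_0$ the mean is zero, so Chebyshev's inequality gives level $\eta$ for large $C_0$.

Under $H_1(u)$, some $i$ satisfies $\|m_1-m_i\|^2\ge u/(2L^2)$. Apply Proposition A.1 with $C/A\le\eta/2$ and with $B_0-C_0$ large. A second use of Chebyshev's inequality gives power at least $1-\eta$. ∎

*Proof of Theorem 2.3.* Condition on the first three portions. Under $H_0$, the summands of $T_k$ are independent and symmetric. Given their absolute values, $T_k$ has the same law as $T_k^*$. Each $p$-value is therefore valid, and the union bound gives the level.

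Under any hypothesis, the sum $\Sigma_k$ of the squared summands has conditional mean at most $C\|\phi_k\|^2/n$. When $T_k>0$, the $p$-value is at most $\Sigma_k/T_k^2$. Proposition A.1 with large $A$ and $B_0$, followed by the inequalities of Markov and Chebyshev, gives the power. ∎

### A.5. Proof of Theorem 2.1(ii)

The following lemma uses the moment expansion for Gaussian mixtures, as in Cai and Low (2011).

**Lemma A.3.** *Let $Z$ be finite, and observe independent $\mathcal N(\theta_z,1/\nu_z)$ variables, $z\in Z$. Let $P_0,P_1$ be the mixtures under two priors on $[-1,1]^Z$. Let $q\ge0$ vanish on the diagonal. Suppose that, for every $Z'\subset Z$, the two prior laws of $(\theta_z)_{z\in Z'}$ are within total variation distance $\sum_{z,z'\in Z'}q(z,z')$. Then, with $\nu=\sum_z\nu_z$,*

$$\chi^2(P_1,P_0)\le Ce^{C\nu}\sum_{z,z'}\nu_z\nu_{z'}q(z,z')^2.$$

*Proof.* Let $\bar\theta=E_0\theta$, and let $\bar P$ be the Gaussian law with this mean. Jensen's inequality gives $dP_0/d\bar P\ge e^{-\nu/2}$. The likelihood ratios of $\theta$ and $\theta'$ with respect to $\bar P$ have inner product $\exp\sum_z\nu_z(\theta_z-\bar\theta_z)(\theta'_z-\bar\theta_z)$ in $\mathcal L^2(\bar P)$. Expanding the exponential,

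$$\chi^2(P_1,P_0)\le e^{\nu/2}\sum_{k\ge1}\frac1{k!}\sum_{z_1,\dots,z_k}\nu_{z_1}\cdots\nu_{z_k}\Big\{(E_1-E_0)\prod_{l=1}^k(\theta_{z_l}-\bar\theta_{z_l})\Big\}^2.$$

The expression in braces has modulus at most $2^{k+1}\sum_{l\ne l'}q(z_l,z_{l'})$. So the term $k=1$ vanishes, and for $k\ge2$ the inner sum is at most $4^{k+1}k^4\nu^{k-2}\sum_{z,z'}\nu_z\nu_{z'}q(z,z')^2$. Summing over $k$ completes the proof. ∎

It suffices to prove the lower bound for each of $r_1,\dots,r_4$ separately. Let $m_0=1\{y\le1/2\}$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Let $c_*$ be a small constant. Unless stated otherwise, the errors are independent $\mathcal N(0,\sigma_i^2)$.

**The term $r_4$.** Under (G), a horizontal edge can be moved by $\varpi/2$ between two rows of pixel centres. We can also add to $f$ a sine wave of amplitude $c\varpi^\alpha$ and period $\varpi$ that vanishes at every centre. Neither change affects the data, and the squared distances are of orders $\varpi$ and $\varpi^{2\alpha}$.

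For the other terms, we use priors that are independent across disjoint rectangles. Given the design, the Kullback–Leibler divergence between the mixtures is at most the sum of the $\chi^2$-divergences over these rectangles. We show that its expectation is at most $Cc_*^2$. Pinsker's inequality then gives the claim.

In each rectangle, the weights $\nu_z$ will be at most one and their sum $\nu$ will have bounded mean. Under (R), independence then gives $Ee^{C\nu}\le C'$, even when two design points are held fixed. Under (G), we may assume that the term being considered exceeds $r_4$. The rectangles then have sides at least $\varpi$, and $\nu$ is bounded deterministically.

**The term $r_1$.** We adapt the usual random-sign construction (Ingster and Suslina, 2003). For each dyadic square $Q$ of side $b$, let $\psi_Q$ be $\psi\otimes\psi$ rescaled to $Q$. Under the alternative, take $m_i=m_0$ for $i<L$ and

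$$m_L=m_0+c_*b^\alpha\sum_Q\xi_Q\psi_Q,$$

with independent uniform signs $\xi_Q$. The squared distance is at least $cc_*^2r_1$.

Under the null hypothesis, take all images equal to $m_0$, and add $c_*b^\alpha\xi_j\sum_Q\psi_Q(\mathbf X_{Lj})$ to $\varepsilon_{Lj}$, with a new independent sign for each $j$. These errors belong to the model, and the one-point distributions agree with those under the alternative. After centring and rescaling, Lemma A.3 applies in each square, with $\nu_z=c_*^2b^{2\alpha}/\sigma_L^2$ and $q=1$ off the diagonal. The expected total divergence is at most $Cc_*^4n^2b^{4\alpha+2}\le Cc_*^4$.

**The term $r_2$.** In this paragraph, let $v=n^{-\gamma/(\gamma+1)}$ and $h=[v^{1/\gamma}]$. All images equal $m_0$, except that under the alternative

$$g_L(x)=\tfrac12+cv\sum_I\xi_I\psi((x-x_I)/h),$$

where the $\xi_I$ are independent Bernoulli variables with mean $p=c_*h^{1/2}$. With probability tending to one, the squared distance is at least $cvp\ge cc_*r_2$.

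The $\chi^2$-divergence over a column is $p^2(e^\nu-1)$, where $\nu\sigma_L^2$ is the number of design points of image $L$ in the bump. Since $nvh\le2$, the expected total is at most $Cp^2/h=Cc_*^2$.

**The term $r_3$.** We may assume that $r=r_3\ge r_2$. Now let $v=n_1^{-\gamma/(\gamma+1)}$, $h=[v^{1/\gamma}]$ and $\ell=[r^{1/\gamma}]$. Since $r^4=v^3/(n\Lambda)$ and $nr\to\infty$, we have $r=o(v)$ and $\ell=o(h)$. Define

$$g(x)=\tfrac12+cv\sum_I\psi\Big(\frac{x-x_I}h\Big)\Big(\zeta_I+\zeta'_I\frac{x-x_I}h\Big),\qquad\chi(x)=c_*r\sum_Q\xi_Q\psi\Big(\frac{x-x_Q}\ell\Big).$$

Here $\zeta_I,\zeta'_I$ are uniform on $[-1,1]$, the $\xi_Q$ are uniform signs, and all are independent. The index $Q$ runs over the dyadic intervals of length $\ell$ in the middle halves of the columns, and $x_Q$ is the centre of $Q$.

Take $f_i=0$ and $a_i=1$. Under the null hypothesis, all edges equal $g+\chi$. Under the alternative, the last edge is $g-\chi$ instead. All these images lie in $\mathcal M$, and the squared distance under the alternative is at least $cc_*r$. The images are random only in the rectangles $I\times[1/2-v,1/2+v]$, each of which has area at most $C/n_1$.

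We apply Lemma A.3 in one rectangle. Design points are labelled by their image, and a point of image $i$ has weight $\sigma_i^{-2}$. Given $g$, call a point *sensitive* if $|y-g(x)|\le c_*r$. The image values at the other points do not depend on the signs.

Suppose that no interval $Q$ carries sensitive points of $Z'$ from both image $L$ and another image. Then the values on $Z'$ have the same conditional law under the two priors: it suffices to reverse $\xi_Q$ on the intervals that carry sensitive points of image $L$. We may therefore take $q(z,z')$ to be the probability that both points are sensitive, when they lie over the same $Q$ and exactly one belongs to image $L$. For all other pairs we take $q=0$.

On the middle half of $I$, the function $g$ is affine. Its height is uniform on a range of order $v$, and its slope is independently uniform on a range of order $\vartheta=v/h\le1$. Hence

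$$q(z,z')\le Cc_*\,\frac rv\,\frac r{r+\vartheta|x-x'|}\,1\big\{|x-x'|\le\ell,\ |y-y'|\le C(r+\vartheta|x-x'|)\big\}.$$

Under (G) we have $\varpi\le r\le\ell$, so moving either point within its pixel changes only the constants in this majorant. Its sums over the grid are thus bounded by the corresponding integrals. Under either design, the expected divergence, summed over the columns, is at most

$$Cc_*^2\,n_1n\,v\Big(\frac rv\Big)^2\int_0^{C\ell}\frac{r^2\,du}{r+\vartheta u}\le Cc_*^2\,\frac{n_1nr^4}{v\vartheta}\log\Big(1+\frac{C\vartheta\ell}r\Big).$$

The logarithm is bounded when $\gamma=1$, and it is at most $C\log n$ otherwise. Also $n_1/(v\vartheta)=n_1h/v^2\le2v^{-3}$. The whole expression is therefore at most $Cc_*^2nr^4\Lambda/v^3=Cc_*^2$. ∎

### A.6. Proof of Theorem 2.2

We bound the overlap of two random curves. This follows the second-moment approach of Arias-Castro et al. (2008), combined with the idea of local nondeterminism (Berman, 1973).

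Let $v=n^{-\gamma/(\gamma+1)}$, $k_n=\lceil\log_2n\rceil$ and $w=v/k_n$. If $w<\varpi$, the construction for $r_4$ proves the claim. Otherwise, put

$$G(x)=\frac12+\frac c{k_n}\sum_{j=0}^{k_n}2^{-j\gamma}\sum_{l\in\mathbb Z}\zeta_{jl}\,\psi(2^jx-l/2),$$

with independent $\zeta_{jl}$ uniform on $[-1,1]$. The images $m_1=1\{y\le G+w\}$ and $m_2=1\{y\le G\}$ lie in $\mathcal M$ and have squared distance $w$.

Let $G'$ be an independent copy of $G$, and let $Z$ be the length of $\{x:|G(x)-G'(x)|\le Cw\}$. Since $w\ge\varpi$, the two strips of height $w$ share at most $CNwZ$ pixel centres. The divergence between the mixture and null laws of the difference image therefore satisfies

$$1+\chi^2\le E\exp(CnwZ).$$

For points $x_1,\dots,x_k$, put $d_1=1$ and $d_i=\min_{i'<i}|x_i-x_{i'}|$. For each $i$ with $d_i^\gamma\ge v$, choose the level $j$ with $d_i/2<2^{-j}\le d_i$, and a bump at that level which equals one at $x_i$. This bump vanishes at all earlier points. Given $G'$ and all other coefficients, the map from the chosen coefficients to the corresponding values $G(x_i)$ is triangular, with diagonal entries at least $cd_i^\gamma/k_n$. Hence

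$$P\big(|G(x_i)-G'(x_i)|\le Cw\text{ for all }i\big)\le\prod_{i=1}^k\min(1,Cv/d_i^\gamma).$$

Because $\gamma>1$, the $i$th factor has integral at most $Civ^{1/\gamma}$ in $x_i$. Integrating from $x_k$ down to $x_1$ gives $EZ^k\le k!\,(Cv^{1/\gamma})^k$. Finally, $nwv^{1/\gamma}=1/k_n$, so

$$\chi^2\le\sum_{k\ge1}(C/k_n)^k\to0.\qquad∎$$
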